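\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\newcommand{\0}{\mathbf{0}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\cn}[1]{\langle #1\rangle}
\newcommand{\aug}[2]{[\,#1\mid #2\,]}
\newcommand{\smat}[1]{\left(\begin{smallmatrix}#1\end{smallmatrix}\right)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{A short backward error analysis of the two-step deflation of zero and infinite eigenvalues in quadratic eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Drma\v{c} and \v{S}ain Glibi\'{c} that expresses the errors of the first two deflation steps of \texttt{KVADeig} as perturbations of the coefficients of $\lambda^2M+\lambda C+K$. The companion pencil is treated as a data matrix augmented with an identity matrix, and the backward error is read off from one closed formula. We obtain the original column-wise bounds in mixed forward--backward form. We also obtain pure backward bounds, which are column-wise before the concluding column compression and norm-wise after it. All bounds include the blocks discarded in the rank decisions. The pure column-wise bound for $C$ contains a term in $M$ that the original analysis omits, and the norm-wise bound needs scaled coefficients to be small in the relative sense. Two examples show that neither qualification can be removed.
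\end{abstract}

\section{Introduction}

We study the rounding errors made in deflating the zero eigenvalues of
\begin{equation}\label{eq:qep}
(\lambda^2M+\lambda C+K)x=\0,\qquad M,C,K\in\mathbb{C}^{n\times n}.
\end{equation}
Infinite eigenvalues are covered by exchanging $M$ and $K$. The deflation works on the second companion form
\begin{equation}\label{eq:L}
L=L(M,C,K)=\begin{pmatrix}C+\lambda M&-\Id_n\\ K&\lambda\Id_n\end{pmatrix}\equiv A-\lambda B .
\end{equation}
The algorithm \texttt{quadeig} of Hammarling, Munro and Tisseur \cite{HMT} splits off the zeros revealed by the rank of $K$. The algorithm \texttt{KVADeig} of Drma\v{c} and \v{S}ain Glibi\'{c} \cite{DSG} continues along Van Dooren's staircase \cite{VD}, and it exploits the block structure of (\ref{eq:L}) in the first two steps.

The main theorem of \cite{DSG}, Theorem 5.1, asserts that these two steps have small backward errors in $M$, $C$ and $K$ themselves.\footnote{All references to \cite{DSG}, including the corrections in \S\ref{SS=Comments}, concern the April 2019 preprint. We make no claim about the later journal version.} The statement is qualitative, and the column-wise bounds are developed in its proof. That proof follows each error through partitioned $2n\times2n$ matrices, once for $A$ and once for $B$, and arrives at mixed stability. It then outlines a second pass for pure backward stability. An analysis of the same kind for the quartic problem is in \cite[\S5]{DSG4}.

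Our proof replaces this bookkeeping with one observation. Up to sign, the last $n$ columns of $A$ and the last $n$ columns of $B$ together form $\Id_{2n}$. As in Gauss--Jordan elimination, this identity matrix records every row operation, including its rounding errors. Multiplying by the inverse of the record and performing one block column operation restores the companion form exactly. The second step then reduces to a single error relation, from which both the mixed and the pure statement follow. The only result we import is the textbook error bound for Householder transformations, on which \cite{DSG} also rests.

Theorem \ref{T=main} is the precise result. It gives the column-wise bounds of \cite{DSG} in mixed form, with exactly unitary transformations and no assumption on scaling. It gives pure column-wise bounds for the pencil at which the proof in \cite{DSG} stops, that is, before the column compression that ends the second step. It also gives a pure norm-wise bound after that compression, which is small in the relative sense for scaled data. As in \cite{DSG}, the blocks discarded in the rank decisions are part of the error. Two stronger readings of \cite[Theorem 5.1]{DSG} are false: the pure backward errors in $C$ and $K$ cannot be bounded by $C$ and $K$ alone, and the compression need not have a small relative backward error for unscaled data.

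The idea of restoring a perturbed companion form by transformations close to the identity goes back to Van Dooren and Dewilde \cite{VDD}. For arbitrary degree, Edelman and Murakami \cite{EM} give first order formulas, Dopico, Lawrence, P\'erez and Van Dooren \cite{DLPV} give norm-wise bounds, and Dmytryshyn \cite{Dm} gives an iteration that constructs the transformations. Our norm-wise bound is of this known type. The closest predecessor of our formula is that of Meerbergen and P\'erez \cite[Lemma 3.5]{MP}, who restore the companion matrix of a monic quadratic by an explicit similarity. Lemma \ref{L=restore} is a counterpart for pencils, arranged so that the data are multiplied only from the left; this is why it preserves column-wise bounds. Backward errors of individual eigenpairs are a different question, for which see \cite{HMT} and the recent work of P\'erez \cite{Pe}.

\subsection{Outline of the paper}
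In \S\ref{S=RRD} we state the error bound for Householder transformations, and in \S\ref{S=Aug} we derive the formula. The reduction is described in \S\ref{SS=Red}, and the theorem is stated and proved in \S\ref{SS=BE}. The comparison with \cite{DSG} and the two examples, which the proof does not use, are in \S\ref{SS=Comments}. We conclude in \S\ref{S=Concl}.

\section{Rank revealing decompositions}\label{S=RRD}

Let $\cn{X}$ denote the row vector of the Euclidean norms of the columns of $X$. With inequalities read entry-wise,
\[
\cn{X+Y}\le\cn{X}+\cn{Y},\qquad \cn{TX}\le\|T\|_2\cn{X},\qquad \|\cn{X}\|_2=\|X\|_F .
\]
We assume standard floating point arithmetic without underflow or overflow, and matrices with at most $2n$ rows and columns.

Consider a Householder QR factorization of $X$, with any row and column pivoting. By its \emph{transformation} $U$ we mean the adjoint of the unitary factor, with the row permutation absorbed. We write $\fl(UY)$ for the computed result of applying it to $Y$, in factored or in explicit form. For $Y=X$, this is the computed triangular factor with its columns returned to the original order.

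\begin{proposition}[{\cite[Lemma 19.3, Theorem 19.4, \S\S3.5--3.6]{Hi}}]\label{P=House}
There is an $\epsilon$, equal to the unit roundoff times a low degree polynomial in $n$, with the following property. For each computed factorization there is an exactly unitary $U$ such that, for all $Y$,
\begin{equation}\label{eq:House}
\cn{\fl(UY)-UY}\le\epsilon\cn{Y},\qquad \|\widetilde U-U\|_2\le\epsilon,\quad\mbox{where }\widetilde U=\fl(U\Id).
\end{equation}
The same holds for applying $U^*$.
\end{proposition}

A rank decision sets the trailing rows of $\fl(UX)$ to zero. Let $\tau$ be the row vector of the column norms of the discarded rows; it vanishes in the retained pivot columns, and elsewhere it is controlled by the user's threshold. After truncation the error bound is $\epsilon\cn{X}+\tau$. We carry $\tau$ along, so that every truncation strategy is covered.

\section{The companion form as an augmented matrix}\label{S=Aug}

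Every $2n\times2n$ pencil can be written uniquely as
\[
\aug{X}{S}=\left(X\begin{pmatrix}\Id_n\\ \lambda\Id_n\end{pmatrix},\;S\begin{pmatrix}-\Id_n\\ \lambda\Id_n\end{pmatrix}\right),\qquad X,S\in\mathbb{C}^{2n\times2n}.
\]
Up to sign and order, the columns of $(X,S)$ are those of the two coefficients of the pencil. We put $\|\aug{X}{S}\|_F=\|(X,S)\|_F$; this norm is invariant under unitary equivalence of pencils. Row operations act by $T\aug{X}{S}=\aug{TX}{TS}$, and
\[
L(M,C,K)=\aug{D}{\Id},\qquad D=\begin{pmatrix}C&M\\ K&\0\end{pmatrix}.
\]

\begin{lemma}\label{L=restore}
Let $\|F\|_2<1$, and partition $\Delta=(\Id+F)^{-1}(E-FD)$ into $n\times n$ blocks $\Delta_{ij}$. Then
\[
L(M,C,K)+\aug{E}{F}=(\Id+F)\,L(M+\Delta_{12},\,C+\Delta_{11}+\Delta_{22},\,K+\Delta_{21})\begin{pmatrix}\Id&\0\\ \Delta_{22}&\Id\end{pmatrix}.
\]
\end{lemma}

\begin{proof}
The left hand side is $\aug{D+E}{\Id+F}=(\Id+F)\aug{D+\Delta}{\Id}$. On the right, the last factor adds $\smat{-\Delta_{22}\\ \lambda\Delta_{22}}$ to the first block column of the companion pencil, which turns it into $\aug{D+\Delta}{\Id}$.
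\end{proof}

\section{The deflation process}

\subsection{The reduction}\label{SS=Red}

We recall the scheme of \cite[\S5.2]{DSG}, which computes three pencils in succession.

\paragraph{First step.} Factor $K$, with transformation $U$, numerical rank $r$ and truncation vector $\tau_1$. Let $K'$ be the truncated $\fl(UK)$, and let $M'=\fl(UM)$, $C'=\fl(UC)$. The new pencil is
\[
L_1=L(M',C',K')=\aug{D'}{\Id}.
\]

\paragraph{Second step.} The rows of $D'$ with indices in $J=\{r+1,\ldots,r+n\}$ form the matrix $(G,H)$, where
\[
G=\begin{pmatrix}C'(r+1:n,:)\\ K'(1:r,:)\end{pmatrix},\qquad H=\begin{pmatrix}M'(r+1:n,:)\\ \0_{r,n}\end{pmatrix}.
\]
Factor $G$, with transformation $W$, numerical rank $\rho$ and truncation vector $\tau_2$, and apply $W$ to the rows $J$. Thus $G$ is overwritten by the truncated $\fl(WG)$, $H$ by $\fl(WH)$, and $\Id_{2n}$ by $\Id_r\oplus\widetilde W\oplus\Id_{n-r}$. The result is $L_2$.

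\paragraph{Column compression.} The submatrix $L_2(r+\rho+1:r+n,\,1:n+r)$ has the form $-\lambda Y$. The second step ends with a complete orthogonal decomposition of $Y$, which consists of two QR factorizations. The first gives $R=\fl(U_B^*Y)$, with truncation vector $\tau_3$ (zero if $Y$ has full numerical row rank). The second, applied to $R^*$, gives $\fl(RV)=(\0,R_B)$, where $V$ absorbs a column permutation. Replace $Y$ by $(\0,B_{22})$, where $B_{22}=\fl(U_BR_B)$, and apply $V$ to the rest of the first $n+r$ columns. The output is
\begin{equation}\label{eq:L3}
L_3=\begin{pmatrix}A_{33}-\lambda B_{33}&*&*\\ \0&-\lambda B_{22}&*\\ \0&\0&\lambda\Id_{n-r}\end{pmatrix}.
\end{equation}
Its leading block of order $n+r$ is the pencil named in \cite[Theorem 5.1]{DSG}. If a pivoted LQ factorization of $Y$ is used instead, then $U_B$ is a permutation.

\subsection{Backward error}\label{SS=BE}

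With the exactly unitary $U$, $W$, $V$ from Proposition \ref{P=House}, define
\[
\mathbf W=\Id_r\oplus W\oplus\Id_{n-r},\qquad P=\mathbf W(U\oplus U),\qquad Q=\Id_n\oplus U^*,\qquad Z=V\oplus\Id_{n-r}.
\]
For row vectors $a$ and $b$, let $\mathcal B(a,b)$ be the set of the companion pencils $\widehat L=L(M+\delta M,C+\delta C,K+\delta K)$ with
\begin{equation}\label{eq:B}
\cn{\delta M}\le\epsilon\cn{M}+b,\qquad \cn{\delta C}\le\epsilon\cn{C}+a+b,\qquad \cn{\delta K}\le\epsilon\cn{K}+\tau_1+a .
\end{equation}
The errors of the second step are measured by
\begin{equation}\label{eq:gh}
g=\epsilon\cn{G}+\tau_2\le\epsilon(1+\epsilon)(\cn{C}+\cn{K})+\tau_2,\qquad h=\epsilon\cn{H}\le\epsilon(1+\epsilon)\cn{M}.
\end{equation}

\begin{theorem}\label{T=main}
Let $\epsilon\le1/10$. For all $M$, $C$, $K$ and all rank decisions, the pencils computed in \S\ref{SS=Red} have the following properties.
\begin{itemize}
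\item[(a)] \emph{(Mixed error.)} There is an $\widehat L\in\mathcal B(g,\0)$ such that
\begin{gather}
L_2=P\widehat LQ+\aug{(\0,E_B)}{F_0},\qquad \cn{E_B}\le h,\quad\|F_0\|_2\le\epsilon,\label{eq:mixed}\\
\|L_3-L_2Z\|_F\le4\epsilon\|L_2\|_F+\|\tau_3\|_2.\label{eq:compress}
\end{gather}
\item[(b)] \emph{(Pure backward error before the compression.)} There are an $\widehat L\in\mathcal B(3g,3h)$ and nonsingular $\widetilde P$, $\widetilde Q$ such that
\[
L_2=\widetilde P\widehat L\widetilde Q,\qquad\|\widetilde P-P\|_2\le\epsilon,\qquad\|\widetilde Q-Q\|_2\le3\epsilon\|H\|_F .
\]
\item[(c)] \emph{(Pure backward error after the compression.)} Suppose that
\[
\eta=7\epsilon\|L\|_F+\|\tau_1\|_2+\|\tau_2\|_2+\|\tau_3\|_2\le1/2 .
\]
Then $L_3=\widetilde P\,L(M+\delta M,C+\delta C,K+\delta K)\,\widetilde Q$ with nonsingular $\widetilde P$, $\widetilde Q$, where $\|\widetilde P-P\|_2\le\eta$ and
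\[
\max\{\|(\delta M,\delta C,\delta K)\|_F,\;\|\widetilde Q-QZ\|_2\}\le3\eta(1+\|D\|_2).
\]
\end{itemize}
\end{theorem}

The proof takes the three stages in turn.

\subsubsection{\underline{The first step}}
For any $n\times n$ matrices $X_M$, $X_C$, $X_K$, block multiplication gives
\begin{equation}\label{eq:step1}
L(M'+X_M,C'+X_C,K'+X_K)=(U\oplus U)\,\widehat L\,Q,
\end{equation}
where $\delta M=U^*(M'-UM+X_M)$, and likewise for $\delta C$ and $\delta K$. By (\ref{eq:House}), $\widehat L\in\mathcal B(a,b)$ whenever $\cn{X_M}\le b$, $\cn{X_C}\le a+b$ and $\cn{X_K}\le a$. (The case $a=b=\0$ is the argument of \cite[\S5.3.1]{DSG}.) So it suffices to push the errors of the second step into $M'$, $C'$, $K'$.

\subsubsection{\underline{The second step}}
This step is one row operation on $\aug{D'}{\Id}$. Hence, by (\ref{eq:House}),
\begin{equation}\label{eq:step2}
L_2=\mathbf W(L_1+\aug{E}{F}),\qquad\cn{E}\le(g,h),\qquad\|F\|_2\le\epsilon,
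\end{equation}
where $F=\0_r\oplus(W^*\widetilde W-\Id_n)\oplus\0_{n-r}$. Take the left half of $E$ as $\smat{X_C\\ X_K}$ in (\ref{eq:step1}), with $X_M=\0$, and keep the remainder as the forward error. This is (\ref{eq:mixed}).

For (b), apply Lemma \ref{L=restore} to $L_1+\aug{E}{F}$. The product $FD'$ involves only the rows $J$ of $D'$, so $\cn{FD'}\le\epsilon\cn{(G,H)}\le(g,h)$. Therefore
\[
\cn{\Delta}\le\frac{\cn{E}+\cn{FD'}}{1-\epsilon}\le(3g,3h).
\]
Now (\ref{eq:step1}) gives (b), with $\widetilde P=\mathbf W(\Id+F)(U\oplus U)$ and $\widetilde Q=Q\smat{\Id&\0\\ \Delta_{22}&\Id}$, since $\|\Delta_{22}\|_F\le3\|h\|_2=3\epsilon\|H\|_F$.

\subsubsection{\underline{The column compression}}
We now use the Frobenius norm. By (\ref{eq:House}) or its adjoint, a computed transformation commits an error of at most $\epsilon$ times the norm of its operand, and so it enlarges that norm by a factor of at most $1+\epsilon$. A truncation commits an error $\|\tau\|_2$ and enlarges no norm.

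The block $Y$ undergoes three transformations whose exact composition is $Y\mapsto YV$, and the rest of $L_2$ undergoes at most one. Since $(1+\epsilon)^3-1\le4\epsilon$, this proves (\ref{eq:compress}). Adding the errors of all three stages, and using $1+(1+\epsilon)+4(1+\epsilon)^2\le7$, we get
\[
L_3=P(L+\aug{E}{F})QZ,\qquad\|(E,F)\|_F\le\eta,
\]
with new $E$ and $F$. Lemma \ref{L=restore} applies with $\|\Delta\|_F\le2\eta(1+\|D\|_2)$, and it yields $\|(\delta M,\delta C,\delta K)\|_F\le\sqrt2\,\|\Delta\|_F$. This is (c), with $\widetilde P=P(\Id+F)$ and $\widetilde Q=\smat{\Id&\0\\ \Delta_{22}&\Id}QZ$. The proof of Theorem \ref{T=main} is complete. \qed

\subsection{Comments on the sizes of the backward errors}\label{SS=Comments}

The bounds $\mathcal B(g,\0)$ in (a) are those of \cite[\S5.3.1, \S5.3.3]{DSG}, with the roundoff constants merged into $\epsilon$ and the truncation $\tau_2$ included. In (b), $\cn{\delta M}\le5\epsilon\cn{M}$ by (\ref{eq:gh}), whatever the scaling. The left transformation in (b) equals $(\Id_r\oplus\widetilde W\oplus\Id_{n-r})(U\oplus U)$, which is the choice proposed at the end of \cite[\S5.3.2]{DSG}.

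After the scaling of Fan, Lin and Van Dooren \cite{FLV} we have $\|M\|_2=\|K\|_2$ and $\|C\|_2+\|K\|_2=2$. Then $1\le\|D\|_2\le2$ and $\|L\|_F\le\sqrt{10n}$. The backward error in (c), relative to $\|(M,C,K)\|_F$, is then at most
\[
9\eta\le63\sqrt{10n}\,\epsilon+9(\|\tau_1\|_2+\|\tau_2\|_2+\|\tau_3\|_2).
\]

Our statement differs from the analysis in \cite{DSG} in two places. The first is the term $h$, which bounds the forward error $E_B$ in (a) and enters $\delta C$ in (b). In \cite[\S5.3.2]{DSG}, the whole error of $\fl(WH)$ is assigned to the $n-r$ nonzero rows of $H$, and thus to $M$. That would force $\fl(WH)$ to have rank at most $n-r$, a property that rounding can destroy. The block $\Delta_{22}$ in Lemma \ref{L=restore} accounts for the missing part. Example \ref{EX=1} shows that no other choice of transformations avoids it.

Both examples use IEEE double precision, row sorting and column pivoting. The unitary factors are formed explicitly, with the LAPACK conventions for reflectors, and the rank decisions discard only exact zeros.

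\begin{example}\label{EX=1}
Let $\theta=2^{-30}(1+2^{-52})$, so that $\phi=\fl(3\theta)\ne3\theta$. For a small power of two $t$, take
\[
M=\begin{pmatrix}0&1&0\\1&3&0\\0&0&1\end{pmatrix},\qquad
C=t\begin{pmatrix}0&0&0\\1&1/2&0\\0&0&0\end{pmatrix},\qquad
K=t\begin{pmatrix}\theta&0&0\\0&0&0\\0&0&0\end{pmatrix}.
\]
Then $U=\Id$, $r=1$ and $\rho=2$. Since $\fl(1+\theta^2)=\fl(1-\theta^2/2)=1$,
\[
\widetilde W=\begin{pmatrix}-1&0&-\theta\\-\theta&0&1\\0&1&0\end{pmatrix},\qquad
\fl(WH)=\begin{pmatrix}-1&-3&0\\-\theta&-\phi&0\\0&0&1\end{pmatrix}.
\]
The latter matrix has rank $3>n-r$. Further, $Y=-(0,0,1,0)$, so the compression is an exact permutation. As $t\to0$, the determinants of $L_2$ and $L_3$ tend, up to sign, to
\[
\lambda^5\det\begin{pmatrix}0&\lambda&-1\\-1&-3&-\theta\\-\theta&-\phi&1\end{pmatrix}=\lambda^5\big((1+\theta^2)\lambda+3\theta-\phi\big).
\]
Thus one eigenvalue of the computed pencils has a nonzero limit. On the other hand, if $\|\delta M\|_2\le\sigma_{\min}(M)/2$ and $\delta C,\delta K=O(t)$, then all eigenvalues of $\widehat L$ tend to zero. Hence, when $\delta M$ is small, pure backward errors $\delta C$ and $\delta K$ cannot both be bounded by a fixed multiple of $\|(C,K)\|_F$. \hfill$\diamond$
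\end{example}

The second difference is the compression, whose errors are not analyzed in \cite[\S5.3]{DSG}. It mixes data columns with identity columns, and this accounts for the form of (c).

\begin{example}\label{EX=2}
Let $t=2^{-60}$, $\alpha\in\{0,1\}$, and
\[
M=t\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad C=t\begin{pmatrix}\alpha&0\\t&0\end{pmatrix},\qquad K=t\begin{pmatrix}1&0\\0&0\end{pmatrix}.
\]
Then $U=\Id$, $r=\rho=1$, $\widetilde W=\smat{-t&-1\\ 1&-t}$ and $Y=-t(1,1,-1)$. Up to permutations, $\widetilde V$ is the computed reflector of $(1,1,-1)^T$, all of whose entries have moduli between $1/5$ and $1$. The parameter $\alpha$ enters $L_3$ only through the product of $(\alpha t,0,-1)$ and $\widetilde V$, which rounds to $-\widetilde V(3,:)$. So both values of $\alpha$ produce the same $L_3$.

However, the sum of the eigenvalues of (\ref{eq:qep}) is $-\mathrm{trace}(M^{-1}C)=-\alpha$. Since $M$ is well conditioned, a perturbation of norm $O(\epsilon)\|(M,C,K)\|_F$ changes this sum by only $O(\epsilon)$. For at least one of the two inputs, therefore, $L_3$ has no small relative backward error.

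The same loss occurs for $1\oplus M$, $1\oplus C$, $1\oplus K$, which all have norm one. Dividing their last two columns by $t$ does not change the eigenvalues, and the same argument then excludes column-wise small perturbations. So (b) does not extend to $L_3$, even for coefficients of norm one. \hfill$\diamond$
\end{example}

\section{Concluding remarks}\label{S=Concl}

Once the companion pencil is written as $\aug{D}{\Id}$, the backward error of the deflation comes from the formula $\Delta=(\Id+F)^{-1}(E-FD)$. The formula acts on each column separately, so the column-wise bounds for the row operations pass directly to $M$, $C$ and $K$. After the column compression it still gives a norm-wise bound, which is small for scaled coefficients and small truncations. No regularity of the pencil is needed, and the numerical ranks need not equal the exact ones.

\end{document}
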